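# How Far Do Structural Coefficients Take Graph Neural Networks Beyond Weisfeiler-Lehman?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wijesinghe and Wang showed that message passing with structural coefficients separates some graphs that the Weisfeiler-Lehman test cannot. We strengthen this to a completeness theorem in a smoothed model. An adversary chooses a graph of bounded degree, and an arbitrarily small constant fraction of its edges is then rewired at random without changing any degree. Regular graphs stay regular, so on them the test gains nothing from the noise. We prove that a variant of GraphSNN with $O(\log n)$ layers nevertheless distinguishes the resulting graph from *every* non-isomorphic graph, with high probability and at cost $O(n\log n)$. The adversary is subject only to a local condition, which is met by toroidal grids and by all graphs of minimum degree three or more and girth at least $C\log\log n$. For an arbitrary 3-edge-connected graph of bounded degree, the model still separates all vertices except local twins.

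## 1 Introduction

A message-passing Graph Neural Network (GNN) updates the embedding of each vertex from the embeddings of its neighbors. Such a network is no more powerful than the Weisfeiler-Lehman test, or 1-WL (Xu et al., 2019). Wijesinghe & Wang (2022) weight each message by a *structural coefficient*, computed from the overlap of two neighborhoods. Their Theorem 3 gives conditions under which this is strictly more expressive than 1-WL, and their Theorem 4 asserts strictness for their model GraphSNN.

Strictness is witnessed by a single pair of graphs. It does not tell us whether a given graph is distinguished from all others. Guarantees of that kind are known for uniformly random regular graphs, but these have almost no local structure. This leads us to ask: *can cheap local coefficients make message passing complete on graphs that are almost entirely chosen by an adversary, and on which 1-WL learns nothing?*

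Our positive answer rests on three observations. (i) After a few edges are rewired, the difference between the walk counts from two vertices either stays on $O(\log n)$ vertices forever or spreads exponentially fast. (ii) Two spreading signals meet across many rewired edges, so they are very unlikely to stay orthogonal. (iii) Almost all short cycles are known before the cut edges are rejoined. The signal that they emit can therefore be treated as fixed, however many cycles there are.

**Contributions.**

- We introduce local twins, prove the dichotomy in (i), and give a local condition that excludes twins (Section 2 and Theorem 1).
- We show that a message-passing GNN that detects one suitable vertex set separates all vertices except local twins. Counting walks to that set already suffices (Section 3 and Theorems 2-3).
- We give a variant of GraphSNN that identifies the rewired graph among all graphs, using $O(n\log n)$ operations (Section 4 and Theorem 4, our main result).

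**Related work.** There are three relevant directions.

(1) *Stronger local models.* These include substructure counts (Bouritsas et al., 2020), messages along triangles (Liu et al., 2024; Barceló et al., 2025) and cycle features on edges (Marey & Laclau, 2026). Our coefficients are close to such features. Our contribution is the guarantee that we prove for them.

(2) *Uniformly random regular graphs.* Bollobás (1982) distinguished their vertices by distance sequences, and Li et al. (2020) and Zhang & Li (2021) gave related guarantees for GNNs. Kučera (1987) used shortest cycles for canonical labelling. The closest work is Isaev et al. (2026). For $d_0\le d\le n/2$, with $d_0$ a large constant, they prove that 1-WL started from any non-constant coloring separates all vertices, and they obtain such a coloring from triangles. Starting refinement from short cycles, and combining switchings with Littlewood-Offord estimates, are ideas from this line of work. In our setting most edges are not random, and the starting graph need not be an expander or locally a tree.

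(3) *Smoothed analysis.* Gaudio et al. (2025) and Anastos et al. (2024) perturb an arbitrary graph by random insertions and deletions of edges. This makes the degrees random. Our noise leaves every degree unchanged.

Walk counts were used for canonical labelling of binomial random graphs by Verbitsky & Zhukovskii (2023).

## 2 Local Twins in Rewired Graphs

In this section, we define the smoothed model and the obstruction that can survive in it.

Fix $\Delta\ge3$ and $0<p\le1$. Let $G_0$ be a simple graph with $n$ vertices, $m$ edges and maximum degree at most $\Delta$. Its vertex features come from a countable set. *With high probability* (whp) refers to $n\to\infty$ along an arbitrary sequence of such graphs. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Delta$ and $p$. Put
$$w=\lceil 64p^{-1}\log n\rceil,\qquad \tau=w+\left\lceil\frac{\log n}{\log(1+p/25)}\right\rceil .$$
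Both are $O(\log n)$.

**Definition 1.** Choose $\lceil pm\rceil$ edges of $G_0$ uniformly at random and cut each into two *stubs*. The other edges are *old* and form a spanning subgraph $F$. Join the stubs into *new* edges by a uniformly random perfect matching, resampling the matching until the graph is simple. The result is the *rewired graph* $G$.

The case $p=1$ is the uniform distribution on graphs with given degrees. We are interested in small $p$.

Let $B$ be the adjacency matrix of $G$ and $e_v$ the unit vector of a vertex $v$. The *reach* of a vector $g$ is
$$R_j(g)=\bigcup_{0\le i\le j}\operatorname{supp}(B^ig),\qquad R_\infty(g)=\bigcup_{j}R_j(g).$$

**Definition 2.** Distinct vertices $u,v$ are *local twins* if $|R_\infty(e_u-e_v)|\le w$.

In other words, all but $w$ vertices have equally many walks of each length to $u$ and to $v$. Two vertices with the same neighbors are the simplest example.

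A *unique neighbor* of a set $X$ is a vertex outside $X$ with exactly one edge to $X$.

**Definition 3.** Let $X$ range over the non-empty sets of at most $w$ vertices. $G_0$ is *locally 3-edge-connected* if at least three edges leave every $X$. It is *locally rigid* if every $X$ has at least three unique neighbors and one of the following holds:

- (R1) every $X$ has at least $\eta|X|$ unique neighbors, for a fixed $\eta>0$;
- (R2) balls of radius $(\Delta+1)w$ have $n^{o(1)}$ vertices.

Local rigidity implies local 3-edge-connectivity, which implies minimum degree at least three. Section 5 gives examples.

**Theorem 1.** *Let $G_0$ be locally 3-edge-connected. Whp the following hold.*

*(a) $|R_\tau(e_v)|>n^{0.9}$ for every $v$, and $|R_\tau(e_u-e_v)|>n^{0.9}$ for all distinct $u,v$ that are not local twins.*

*(b) If $G_0$ is locally rigid, then $G$ has no local twins.*

All proofs are in Appendix B.

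## 3 A Separation Theorem for Message Passing

In this section, we show how message passing turns one local difference into a separation of all vertices.

A *hub* is a vertex all of whose edges were cut. By Chebyshev's inequality, there are whp at least $p^\Delta n/2$ hubs. Fix $\theta>0$ and a vertex set $D_F$, determined by $G_0$ and $F$, such that whp at least $\theta n$ hubs lie outside $D_F$. The set $D_F$ may be empty or have linear size.

Call $D$ *admissible* if $D\neq\emptyset$ and $|D\,\triangle\,D_F|\le\kappa\log n$, where $\kappa=\kappa(\Delta,p)>0$ is a small constant fixed in the proof. An admissible set may be chosen after seeing $G$.

**Theorem 2.** *Let $G_0$ be locally 3-edge-connected. Whp, for every admissible $D$, any distinct vertices $u,v$ satisfying*
$$(B^j\mathbf 1_D)(u)=(B^j\mathbf 1_D)(v)\quad\text{for all }0\le j\le2\tau+1\tag{1}$$
*are local twins.*

Let $h_v^{(t)}$ be the embedding of $v$ at layer $t$, where $h_v^{(0)}$ determines the feature of $v$. A GNN with $T$ layers *identifies* $G$ if every graph with the same multiset of layer-$T$ embeddings is isomorphic to $G$. The competing graph is unrestricted.

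**Theorem 3.** *Let $G_0$ be locally 3-edge-connected. Whp the following holds for every GNN $M$ with $T\ge2\tau+3$ layers such that*

*(1) for some admissible $D$, the embedding $h_v^{(1)}$ determines whether $v\in D$;*

*(2) across all graphs, $h_v^{(t+1)}$ determines $h_v^{(t)}$ and $\{\!\{h_u^{(t)}\mid u\in\mathcal N(v)\}\!\}$.*

*Distinct vertices of $G$ with the same final embedding are local twins. If $G_0$ is locally rigid, then all final embeddings are distinct and $M$ identifies $G$.*

These conditions parallel the two conditions in Theorem 3 of Wijesinghe & Wang (2022). The conclusion is now identification, with an explicit number of layers.

Theorem 3 also shows where structural coefficients are needed. If $G_0$ is not regular, let $D=D_F$ consist of the vertices whose degree differs from the most common degree among the hubs. Then 1-WL itself satisfies both conditions, even if only one vertex has an exceptional degree. If $G_0$ is regular with constant features, then 1-WL never separates any two vertices. The next section closes this gap.

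## 4 GraphSNN$_\ell$

**Model design.** Let $\ell\ge3$. For an edge $vu$, let $S_{vu}=(V_{vu},E_{vu})$ be the subgraph induced by $v$, $u$ and the vertices of all cycles of length at most $\ell$ through $vu$. For $\ell=3$, this is the overlap subgraph of Wijesinghe & Wang (2022). Define
$$A_{vu}=\frac{|E_{vu}|}{|V_{vu}|-1},\qquad \sigma_v=\sum_{u\in\mathcal N(v)}A_{vu},\qquad \tilde A_{vu}=\frac{A_{vu}}{1+\sigma_v}.$$
The formula for $A_{vu}$ is their coefficient with $\lambda=1$. GraphSNN$_\ell$ uses their update rule:
$$h_v^{(t+1)}=\mathrm{MLP}_{t+1}\Big(\gamma^{(t)}\Big(1+\sum_{u\in\mathcal N(v)}\tilde A_{vu}\Big)h_v^{(t)}+\sum_{u\in\mathcal N(v)}(\tilde A_{vu}+1)h_u^{(t)}\Big).\tag{2}$$

The change of normalization matters. The original model divides by $\sigma_v$, so its coefficients sum to one at each vertex. On a $d$-regular graph with a common embedding $h$, the input to its MLP is then $(2\gamma^{(t)}+d+1)h$ everywhere. It therefore cannot separate $d$-regular graphs of the same order with constant features.

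One neuron per layer is enough for our purposes. Encode features by distinct integers $x_v$, and take $h_v^{(0)}=\exp(\beta_0x_v)$ and $\mathrm{MLP}_t(z)=\exp(\beta_tz)$.

**Expressiveness analysis.** Let $D^\ell$ be the set of vertices on cycles of length at most $\ell$. The first lemma uses the analyticity argument of Amir et al. (2023) and Bravo et al. (2024).

**Lemma 1.** *For almost every choice of the parameters $\beta_t,\gamma^{(t)}$, GraphSNN$_\ell$ satisfies condition (2) of Theorem 3, and $h_v^{(1)}$ determines whether $v\in D^\ell$.*

**Lemma 2.** *Let $G_0$ have minimum degree at least three, and let $3\le\ell\le\frac12\log_\Delta\log n$. Let $D_F$ consist of the vertices on cycles of $F$ of length at most $\ell$. Then $D^\ell$ is admissible with probability at least $1-C\ell2^{-\ell/4}-o(1)$.*

**Theorem 4.** *For almost every choice of parameters, GraphSNN$_\ell$ is at least as expressive as 1-WL on all graphs and has the following property. Let $G_0$ be locally 3-edge-connected, let $3\le\ell\le\frac12\log_\Delta\log n$, and use $2\tau+3=O(\log n)$ layers. With probability at least $1-C\ell2^{-\ell/4}-o(1)$:*

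*(a) any two vertices of $G$ that are not local twins receive different embeddings;*

*(b) if $G_0$ is locally rigid, then all embeddings are distinct and the model distinguishes $G$ from every non-isomorphic graph.*

*In particular, both statements hold whp if $\ell\to\infty$, however slowly.*

**Complexity analysis.** Enumerating short paths gives all coefficients in time $O(n\ell\Delta^\ell)=O(n\log n)$. Each layer takes $O(n)$ operations, so the total is $O(n\log n)$. Lemma 1 assumes exact real arithmetic, but the separation does not depend on it. The walk counts in Eq. 1 are integers of $O(\log n)$ bits, and linear layers compute them at the same cost.

## 5 Examples and Limitations

**Proposition 1.** *The following graphs are locally rigid: (a) graphs with all degrees in $[3,\Delta]$ and girth at least $C\log\log n$, for a sufficiently large $C$; (b) toroidal grids with both side lengths greater than $4w$.*

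In the remaining examples, all features are constant.

**Twins can survive.** Replace each vertex of a cycle by two copies and each edge by $K_{2,2}$. The resulting graph is 4-edge-connected. For $p<1$, whp a constant fraction of the pairs of copies have no cut edge. An automorphism of $G$ exchanges the two vertices of such a pair. Thus no equivariant model can avoid the exception in Theorem 4(a).

**Short cycles and logarithmic depth are needed.** On a regular graph, all vertices at distance more than $T$ from $D^\ell$ share one embedding at layer $T$. If $D^\ell$ is empty, nothing is separated. If $G_0$ has girth greater than $\ell$, the proof of Lemma 2 gives $|D^\ell|=o(\log n)$ whp. Separating all vertices then takes $\Omega(\log n)$ layers.

**Scope.** Our results are asymptotic, with $\Delta$ and $p$ fixed. They concern expressiveness and make no claim about training.

## 6 Conclusions

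We have strengthened the guarantee for structural coefficients from strict superiority over 1-WL to identification. A small amount of degree-preserving noise is enough for GraphSNN$_\ell$ to identify any locally rigid graph of bounded degree at near-linear cost. It remains open how fast the noise rate may tend to zero.

# Appendix

## A. Connections to Previous Work

| Work | Input | Guarantee |
|---|---|---|
| Wijesinghe & Wang (2022) | A specific pair of graphs | Separation beyond 1-WL |
| Bollobás (1982); Isaev et al. (2026) | A uniformly random regular graph | Canonical labelling |
| Anastos et al. (2024) | Any graph, after noise that changes degrees | Canonical labelling |
| Theorem 4 | Any locally rigid graph of bounded degree, after degree-preserving noise of any constant rate | Identification by $O(\log n)$ message-passing layers |

Theorem 4 does not subsume the results in the second and third rows. They allow unbounded degrees, and Isaev et al. allow every non-constant initial coloring. Conversely, none of them applies to a regular graph in which most edges are adversarial.

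## B. Proofs for Lemmas and Theorems

We use three published results.

- **Simplicity** (Bender & Canfield, 1978; McKay, 1985). Suppose that $F$ has bounded degree, each vertex has boundedly many stubs, and the number of stubs tends to infinity. Then, with probability bounded away from zero, a uniform matching creates no loop, no repeated edge and no edge of $F$.
- **Littlewood-Offord** (Erdős, 1945). The sum of a uniformly random subfamily of $K$ non-zero reals takes any given value with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$.
- **Moore bound** (Alon et al., 2002). A graph of average degree $d\ge2$ and girth $g$ has at least $(d-1)^{\lfloor(g-1)/2\rfloor}$ vertices.

By the first result, resampling multiplies failure probabilities by at most a constant. We therefore use an unconditioned matching throughout. Loops and parallel edges count as cycles, and a loop adds $2$ to the diagonal of $B$. There are $N=\Theta(n)$ stubs, and $n$ is assumed large.

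The *pieces* of a subgraph $H\subseteq G$ are the components that remain when its new edges are deleted, including isolated vertices.

### Proof for Theorem 1

**Lemma 3.** *Whp every connected subgraph of $G$ with $k\le n^{0.95}$ vertices, $a$ pieces and $b$ new edges satisfies $b-a\le C(1+k/\log n)$.*

*Proof.* Fix $F$. Such a subgraph has a spanning tree with exactly $a-1$ new edges. Its other $b-a+1$ new edges join vertices of this tree.

Encode a tree by its root and by listing, in breadth-first order, the half-edges at each vertex that lead to its children. There are at most $n2^{\Delta k}$ codes. Follow a given code, revealing partners of stubs as needed, and discard it if it does not produce a tree.

Now reveal the partners of the at most $\Delta k$ other stubs on the tree. Each partner lies on the tree with conditional probability at most $Ck/n\le n^{-0.04}$. At least $r$ of them do so with probability at most $2^{\Delta k}n^{-0.04r}$. For $r=\lceil25(3+\Delta k\log4/\log n)\rceil$, the sum over all codes is at most $n^{-2}$. Finally, sum over $k$. □

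**Lemma 4.** *Whp, for every $g$ of the form $e_v$ or $e_u-e_v$ and every $j$ with $|R_j(g)|\ge w$, the set $R_j(g)$ carries at least $\frac p4\min\{|R_j(g)|,\lfloor n^{0.9}\rfloor\}$ stubs.*

*Proof.* Here we reveal $F$ gradually. Process the vertices in the order in which they enter the reach, breaking ties by a fixed order, and stop after at most $\lfloor n^{0.9}\rfloor$ vertices.

To process a vertex, first test whether each of its $G_0$-edges of unknown status is cut. Then reveal the partners of its stubs, which also discloses that the partners' original edges are cut. Once $R_i(g)$ has been processed, $B^{i+1}g$ is known. So the order depends only on revealed information.

By symmetry, the undisclosed cut edges form a uniform subset of the edges of unknown status. Only $O(n^{0.9})$ statuses are ever known. Hence each test finds a cut edge with conditional probability at least $p/2$. By the Chernoff bound, the probability that there are $k\ge w$ tests and fewer than $pk/4$ of the first $k$ succeed is at most $e^{-pk/16}\le n^{-4}$. Whp this happens for no $g$ and no $k\le n$.

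The first $k\ge w$ processed vertices meet at least $3k/2$ edges of $G_0$. If at least $k$ of these edges were tested, then at least $pk/4$ of them are cut. Otherwise at least $k/2$ of them were disclosed as cut without a test. In both cases these vertices carry at least $pk/4$ stubs. □

The next lemma is deterministic. It shows that cancellation cannot stop the reach from growing.

**Lemma 5.** *Let $g=e_v$ or $g=e_u-e_v$, and write $R_j=R_j(g)$. Let $H$ be the subgraph formed by all edges that meet $R_j$. If $H$ has $a$ pieces and $b$ new edges, then*
$$|R_{j+1}\setminus R_j|\ \ge\ \frac b3-2(b-a)-4-\frac{|R_j|}w.$$

*Proof.* Put $g_i=B^ig$. Let $t(x)$ be the least $i$ with $g_i(x)\ne0$, or $\infty$ if there is none. A new edge $yz$ of $H$ with $t(y)<t(z)$ is an *entry* of the piece containing $z$. Each new edge is an entry at most once. Call a piece *ordinary* if it avoids $\operatorname{supp}g$. At least $a-2$ pieces are ordinary.

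Every ordinary piece has an entry. If the piece meets $R_j$, take its vertex $z$ with least $t(z)$. Some neighbor $y$ has $t(y)<t(z)$, and the edge $yz$ must be new by minimality. If the piece avoids $R_j$, it is a single vertex joined to $R_j$ by a new edge, which is an entry.

Hence at most $b-a+2$ ordinary pieces have two or more entries. So at least
$$(a-2)-(b-a+2)=b-2(b-a)-4$$
ordinary pieces have exactly one.

Let $P$ be such a piece, with entry $yz$. Then $t(y)\le j$. For $x\in P$ put $s(x)=t(y)+1+\operatorname{dist}_P(z,x)$. We claim that, for $i\le j+1$:

- $g_i(x)=0$ if $i<s(x)$;
- $g_i(x)$ is a positive multiple of $g_{t(y)}(y)$ if $i=s(x)$.

This holds for $i=0$ because $P$ is ordinary. Let $1\le i\le\min\{s(x),j+1\}$. By induction, $t(x)\ge i$. The value $g_i(x)$ is the sum of $g_{i-1}(x')$ over all edges $xx'$, and only edges of $H$ can contribute.

A contributing new edge has $t(x')<t(x)$, so it is the entry. The entry contributes exactly when $x=z$ and $i=s(z)$. By induction, an old edge of $H$ contributes exactly when $i=s(x)$ and $s(x')=s(x)-1$. All these contributions are positive multiples of $g_{t(y)}(y)$, and there is at least one when $i=s(x)$. This proves the claim.

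If $P\not\subseteq R_j$, some vertex of $P$ has $s(x)\ge j+1$. Since $s(z)\le j+1$, some vertex has $s(x)=j+1$. By the claim, it lies in $R_{j+1}\setminus R_j$.

If $P\subseteq R_j$, then $P$ is a whole component of $F$, and all its stubs belong to edges of $H$. At most $|R_j|/w$ such pieces have more than $w$ vertices. Each of the others has at least three stubs, by local 3-edge-connectivity, so there are at most $2b/3$ of them. Subtracting these two counts proves the lemma. □

*Proof of Theorem 1(a).* Assume the conclusions of Lemmas 3 and 4, and suppose that $w\le|R_j|\le n^{0.9}$. The graph $H$ in Lemma 5 has at most $(\Delta+1)|R_j|$ vertices. It has at most two components, since each contains a vertex of $\operatorname{supp}g$. Lemma 3 gives $b-a\le o(|R_j|)$, and Lemma 4 gives $b\ge p|R_j|/8$. Therefore
$$|R_{j+1}|\ge(1+p/25)|R_j|.$$

If $|R_w|\le w$, then $g,Bg,\dots,B^wg$ are linearly dependent. Their span is then invariant under $B$, so $R_\infty=R_w$. Consequently $|R_\infty|>w$ implies $|R_w|>w$, and hence $|R_\tau|>n^{0.9}$. This settles the case $g=e_u-e_v$.

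For $g=e_v$, the set $R_\infty$ is the component of $v$. It remains to exclude components of $G$ with at most $w$ vertices. Such a component is a union of $a\ge1$ components of $F$. Together they have between $3a$ and $\Delta w$ stubs, all matched among themselves. Given $F$, the probability that such a union exists is at most
$$\sum_{a\ge1}n^a(Cw/n)^{3a/2}=o(1).\qquad\square$$

*Proof of Theorem 1(b).* Let $u,v$ be local twins and put $R=R_\infty(e_u-e_v)$. The set $R$ has no unique neighbor in $G$, since such a vertex would enter the reach. Let $H$ be a component of the subgraph formed by the edges that meet $R$. Suppose that $H$ has $a$ pieces and $b$ new edges. For a piece $P$, let $k_P$ count its stubs that belong to edges of $H$.

A piece that avoids $R$ is a single vertex, and has $k_P\ge2$. Now suppose that $X=P\cap R$ is non-empty. We assign a counted stub to each unique neighbor $z$ of $X$ in $G_0$. Let $xz$ be its edge to $X$.

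- If $xz$ was cut, take its stub at $x$.
- Otherwise $z\in P\setminus R$, so $z$ has a second edge to $R$ in $G$. That edge is new, because an old one would end in $X$. Take its stub at $z$.

These stubs are distinct. Thus $k_P\ge3$, and under (R1) also $k_P\ge\eta|X|$.

Since $\sum_P(k_P-2)=2(b-a)$, we obtain $b>a$. On the other hand, $H$ has $O(\log n)$ vertices, so Lemma 3 bounds $b-a$ by a constant $K$. At most $2K$ pieces therefore meet $R$, and each has $k_P\le2K+2$. Every new edge of $H$ has an end in $R$, so $b$ is bounded.

Under (R1), every piece has bounded size. Under (R2), every piece lies in the $G_0$-ball of radius $(\Delta+1)w$ around any of its vertices. In either case, once one vertex of each piece is chosen, there are $n^{o(1)}$ choices for the $b$ pairs of stubs. Given $F$, these pairs are all matched with probability $O(n^{-b})$. Summing $n^{a-b+o(1)}$ over the boundedly many pairs $a<b$ gives $o(1)$. □

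### Proof for Theorem 2

Put $L=\lceil n^{0.6}\rceil$.

**Lemma 6.** *Let $f,g$ be real functions on an even number of stubs, at most $\Delta n$. Suppose that each is non-zero on at least $L$ stubs, and that both vanish on a set $Z$ of at least $\theta n/2$ stubs. Put $q(s,s')=f(s)g(s')+f(s')g(s)$, and let $Q$ be the sum of $q$ over the pairs of a uniform perfect matching. For $n$ large in terms of $\Delta$ and $\theta$, the sum $Q$ takes any given value with probability at most $n^{-0.09}$.*

*Proof.* Constants in this proof may depend on $\theta$. We first find disjoint sets $X,Y$ outside $Z$, with $|X|=\lfloor L/16\rfloor$ and $|Y|=\lfloor|X|/4\rfloor$, such that $q$ is nowhere zero on $X\times Y$.

If $fg\ne0$ on at least $L/2$ stubs, then at least $L/8$ of them have the same signs of $f$ and of $g$. Choose $X$ and $Y$ among these, so that the two terms of $q$ have the same sign. Otherwise choose $X$ among the stubs with $f\neq0=g$, and $Y$ among those with $g\ne0=f$.

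Assign distinct stubs $s^*\in Z$ to the stubs $s\in Y$, and let $Z'$ be the rest of $Z$. Call $s\in Y$ *active* if one of $s,s^*$ is matched into $X$ and the other into $Z'$. Let $K$ be the number of active stubs.

Exchanging the partners of an active $s$ and of $s^*$ preserves the set of active stubs. These exchanges involve disjoint edges, so they partition the matchings into classes of size $2^K$. A pair containing a stub of $Z$ contributes zero. Hence, within a class, $Q$ is a constant plus the sum of a uniformly random subfamily of $K$ non-zero reals. By Littlewood-Offord, every value has probability at most $\mathbb E(K+1)^{-1/2}$.

To bound $K$, repeatedly choose $s\in Y$ such that $s$ and $s^*$ are both unmatched, and reveal their partners. Each step eliminates at most three candidates, so we can perform $\lceil|Y|/3\rceil$ steps. At least half of $X$ and half of $Z'$ remain unmatched throughout. Each step therefore yields an active stub with conditional probability at least $cL/n$.

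Thus $K$ dominates a binomial variable of mean $\mu\ge cL^2/n$. A binomial variable $K'$ of mean $\mu$ satisfies $\mathbb E(K'+1)^{-1}\le1/\mu$. Jensen's inequality now gives
$$\mathbb E(K+1)^{-1/2}\le C\sqrt n/L\le n^{-0.09}.\qquad\square$$

*Proof of Theorem 2.* Fix $F$ with at least $\theta n$ hubs outside $D_F$. Fix also an admissible $D$ and distinct vertices $u,v$. Put
$$f_i=B^i\mathbf 1_D,\qquad g_j=B^j(e_u-e_v).$$
A stub is *free* until its pair is revealed, and *used* afterwards. To *advance* $f$ means to reveal the partners of all free stubs on $\operatorname{supp}f_i$ and to increase $i$ by one. This determines the next vector. Advancing $g$ is defined in the same way.

Starting from $i=j=0$, repeat the following round.

1. While $\operatorname{supp}f_i$ carries fewer than $(2\tau+1)L$ free stubs, advance $f$.
2. While $\operatorname{supp}g_j$ carries fewer than $L$ free stubs, advance $g$.
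3. Advance $g$ once more, from $g_j$ to $g_{j+1}$, and record $\langle f_i,g_{j+1}\rangle$.

Abort as soon as an index exceeds $\tau$ or more than $n^{0.8}$ stubs are used.

*Each record is unlikely to be zero.* Condition on everything revealed before step 3. Step 2 used at most $2\tau L$ stubs, so both supports still carry at least $L$ free stubs.

Consider a hub outside $D\cup\{u,v\}$ whose stubs are all free. It lies in neither initial support and has no edge to any earlier support. So $f_i$ and $g_j$ both vanish on it. There are at least $\theta n/2$ such hubs.

Give each free stub the values of $f_i$ and $g_j$ at its vertex. The record $\langle f_i,Bg_j\rangle$ is then a known constant plus the sum $Q$ of Lemma 6, and the matching on the free stubs is uniform. Hence
$$\Pr(\text{$J$ rounds are completed and all their records are zero})\le n^{-0.09J}.\tag{3}$$

*Logarithmically many rounds are completed.* Suppose that $G$ satisfies the conclusions of Lemma 4 and Theorem 1(a), and that $u,v$ are not local twins. Let $U$ be the current number of used stubs.

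Steps 1 and 2 of a round use $O(\tau^2L)\le n^{0.7}$ stubs, including any advance that causes an abort. At the start of step 3 we have $j\ge1$, and all stubs on $R_{j-1}(g_0)$ are used. Since $U\le n^{0.8}$, Lemma 4 gives $|R_{j-1}(g_0)|\le w+4U/p$. So step 3 uses at most $2\Delta^2(w+4U/p)$ stubs.

A round therefore multiplies $U+n^{0.7}$ by at most a constant $C_1=C_1(\Delta,p)>1$. During the first
$$J=\lfloor0.1\log n/\log C_1\rfloor$$
rounds, we have $U\le n^{0.8}$.

Nor can an index exceed $\tau$ during these rounds. If it did, all stubs on $R_\tau(f_0)$ or all stubs on $R_\tau(g_0)$ would be used. But $R_\tau(f_0)\supseteq R_\tau(e_x)$ for any $x\in D$. By Theorem 1(a) and Lemma 4, each of the two sets carries at least $cn^{0.9}$ stubs. Thus $J$ rounds are completed.

*Union bound.* Since $B$ is symmetric, a record equals
$$(B^{i+j+1}\mathbf 1_D)(u)-(B^{i+j+1}\mathbf 1_D)(v).$$
So Eq. 1 makes every record zero. Given $F$, there are at most $n^2(n+1)^{\kappa\log n}$ choices of $(u,v,D)$. Take $\kappa=0.004/\log C_1$. The sum of Eq. 3 over these choices is then $o(1)$. Adding the probabilities that the hub condition, Lemma 4 or Theorem 1(a) fails completes the proof. □

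### Proof for Theorem 3

Assume the conclusions of Theorems 1 and 2. By conditions (1) and (2) and induction on $j$, the embedding $h_v^{(j+1)}$ determines $(B^j\mathbf 1_D)(v)$ and all earlier embeddings of $v$. Distinct vertices with equal embeddings at any layer $t\ge2\tau+2$ therefore satisfy Eq. 1. Hence they are local twins.

If $G_0$ is locally rigid, then $h^{(T-1)}$ and $h^{(T)}$ are injective on $G$, by Theorem 1(b). Let $H$ be any graph with the same multiset of layer-$T$ embeddings. Matching equal embeddings gives a bijection from $V(G)$ to $V(H)$.

By condition (2), this bijection preserves features, layer-$(T-1)$ embeddings, and the multiset of layer-$(T-1)$ embeddings of each vertex's neighbors. These embeddings are distinct in both graphs. So the bijection preserves adjacency and non-adjacency. □

### Proof for Theorem 4

*Proof of Lemma 1.* Write $h_v^{(t)}=\exp(\beta_tz_v^{(t)})$, with $z_v^{(0)}=x_v$. Put $c_v=1+\sigma_v/(1+\sigma_v)$. Let $\mu_v(z)$ be the sum of $\tilde A_{vu}+1$ over the neighbors $u$ with $z_u^{(t)}=z$. Eq. 2 becomes
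$$z_v^{(t+1)}=\gamma^{(t)}c_ve^{\beta_tz_v^{(t)}}+\sum_z\mu_v(z)e^{\beta_tz}.$$

Fix the parameters with index below $t$. Over all finite graphs, only countably many triples $(z_v^{(t)},c_v,\mu_v)$ occur. Exponentials with distinct exponents are linearly independent, so distinct triples define distinct analytic functions of $(\gamma^{(t)},\beta_t)$. Two such functions agree only on a null set. By Fubini's theorem, for almost all parameters and every $t$, the embedding $h_v^{(t+1)}$ determines the triple.

Since $\sum_u\tilde A_{vu}<1$, exactly $\lfloor\mu_v(z)\rfloor$ neighbors have the value $z$. This gives condition (2). In particular, $h_v^{(1)}$ determines $\deg v$, and it determines $\sigma_v$ through $c_v$.

If $vu$ lies on no cycle of length at most $\ell$, then $A_{vu}=1$. Otherwise $S_{vu}$ is connected and contains a cycle, so $A_{vu}>1$. Hence $v\in D^\ell$ if and only if $\sigma_v>\deg v$. □

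*Proof of Lemma 2.* No hub lies in $D_F$, so we may take $\theta=p^\Delta/2$. Fix $F$.

We have $D_F\subseteq D^\ell$. Each vertex of $D^\ell\setminus D_F$ lies on a cycle of length at most $\ell$ that has a new edge. Traverse such a cycle so that its last edge is new. There are $O(n\Delta^\ell)$ choices of the first vertex and the outgoing half-edges. For each choice, the last edge returns to the first vertex with probability $O(1/n)$. Thus
$$\mathbb E|D^\ell\setminus D_F|=O(\ell\Delta^\ell)=o(\log n).$$
By Markov's inequality, whp $|D^\ell\,\triangle\,D_F|\le\kappa\log n$.

It remains to bound the probability that $D^\ell=\emptyset$. Call a matching *bad* if its graph has girth greater than $\ell$. Put $r=\lfloor(\ell-1)/4\rfloor$. We may assume that $r$ exceeds a large constant, since otherwise the claimed bound is trivial for large $C$.

For a bad matching, every ball of radius $r$ has at least $2^r$ vertices. A maximal set of centers at pairwise distance greater than $2r$ therefore has at most $n2^{-r}$ elements. Assign each new edge to a center within distance $2r$ of one of its ends. There are $\Theta(n)$ new edges, so by convexity at least $cn2^r$ pairs of them share a center.

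For such a pair, take a shortest path between the two edges. It has length at most $4r$ and uses neither edge. Rematch the four stubs of the two edges so that the two at the ends of this path are joined. This creates a cycle of length at most $\ell$, and different pairs give different matchings.

Conversely, take a matching obtained in this way and fix one of its cycles of length at most $\ell$. This cycle must contain one of the two added edges. So the matching arises from at most $\ell\cdot(N/2)\cdot2=\ell N$ bad matchings. Double counting gives
$$\Pr(\text{bad})\le\frac{\ell N}{cn2^r}\le C\ell2^{-\ell/4}.\qquad\square$$

*Proof of Theorem 4.* Choose parameters as in Lemma 1. By condition (2) and induction, $h_v^{(t)}$ determines the color of $v$ after $t$ rounds of 1-WL, across all graphs. So the model is at least as expressive as 1-WL.

By Lemma 2, $D^\ell$ is admissible with the stated probability. When it is, Lemma 1 supplies both conditions of Theorem 3, which gives (a) and (b). □

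### Proof for Proposition 1

(a) Let $1\le|X|\le w$, and let $Y$ be the set of unique neighbors of $X$. Let $H$ be formed by the edges of $G_0$ that meet $X$. Suppose that it has $e$ edges and $k\le(\Delta+1)|X|$ vertices.

In $H$, vertices of $X$ have degree at least three, vertices of $Y$ have degree one, and all others have degree at least two. Summing degrees gives
$$|Y|\ge|X|-2(e-k).$$
If $H$ is a forest, then $|Y|\ge|X|+2$. Otherwise $k$ is at least the girth, so $|X|\ge6$ for large $n$.

In the second case, $k=O(\log n)$ and the girth is at least $C\log\log n$. For large $C$, the Moore bound therefore forces $e-k\le k/(4\Delta+4)\le|X|/4$. Thus $|Y|\ge\max\{3,|X|/2\}$ in both cases, and (R1) holds.

(b) A set $X$ of at most $w$ vertices misses three consecutive rows and three consecutive columns. Cutting the torus there places $X$ and its neighborhood in the planar grid. The vertex directly above a topmost vertex of $X$ is a unique neighbor. The same holds in the other three directions, which gives four distinct unique neighbors. Balls of radius $(\Delta+1)w$ have $O(\log^2n)$ vertices, so (R2) holds. □
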